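\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\allowdisplaybreaks

\title{Exact Multilinear Reformulation for Concave Inhomogeneous Polynomial Optimization of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
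\maketitle

\begin{abstract}
Chen, Chen, Wang and Fan proved that a quartic polynomial with a concave homogenization has the same minimum on the unit sphere as its four-block multilinear relaxation. We extend this equivalence to every degree $m$, assuming only concavity on the unit ball, and we determine the order of the number of blocks required. In every dimension, $4m^2$ blocks suffice, and for a nonconstant objective the two problems then also share their optimal solutions. More than $m^2/8$ blocks are necessary, and the usual relaxation with $m$ blocks can fail for every $m\ge6$. For arbitrary compact constraint sets, with an objective concave on the convex hull, the required number of blocks has exact order $m^3/\ln^2m$. Both lower bounds come from explicit examples.
\end{abstract}

\section{Introduction}

The subject of this paper is the inhomogeneous polynomial optimization problem
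\begin{equation}\label{P}
f^*:=\min\ f(\bx)\qquad\text{s.t.}\quad \bx\in K,
\end{equation}
where $f$ is a real polynomial of degree at most $m$ and $K\subset\R^n$ is nonempty and compact. Our main case is the spherical constraint $\|\bx\|=1$.

Quartic instances arise when ground states of Bose--Einstein condensates are computed \cite{CCWF}. Block methods replace $\bx$ by several copies, and $f$ by a symmetric function that is affine in each copy \cite{MBI,CHWZ,CCWF}. On the sphere, every block update of the resulting multilinear optimization problem (MOP) has a closed form. The MOP is only a relaxation, however, so one needs to know when it is exact.

Earlier exactness results fall into two groups. The first concerns homogeneous polynomials on the sphere and rests on Banach's theorem \cite{Banach}; see \cite{MBI}. This theorem does not apply to the lifted set $\{(1,\bx):\|\bx\|=1\}$ of an inhomogeneous problem. The second group uses concavity. Nguyen, Gautier and Hein \cite{NGH} proved exactness for concave quartic forms on any compact set, and Nguyen {\it et al}.\ \cite{NTGH} gave a cubic version. Chen {\it et al}.\ \cite{CHWZ} based a proximal alternating minimization method on a quartic equivalence, and optimal solutions in the biquadratic case were compared in \cite{CCQ}. Our starting point is Theorem~1 of Chen, Chen, Wang and Fan \cite{CCWF}. It gives equality of the optimal values for $m=4$, four blocks and the spherical constraint, under the assumption
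\[
\textbf{(A)}:\quad\text{the form } x_0^mf(\bx/x_0)\text{ is concave on }\R^{n+1}.
\]

The results of the second group all stop at degree four, and there is a known obstacle. El Khadir \cite{ElK} showed that the inequality $\T\bx^{m/2}\by^{m/2}\le(\T\bx^m\cdot\T\by^m)^{1/2}$, valid for convex quartic forms, fails for some convex forms whenever $m\ge8$ is a multiple of four. One can tighten the MOP by taking $N>m$ blocks. Its gap then tends to zero, as in finite de Finetti theorems \cite{DF} and effective versions of P\'olya's theorem \cite{PR}. For a general polynomial, though, the gap need not vanish at any finite $N$.

We prove that concavity closes the gap at a finite $N$ depending only on $m$. Let $N_{\rm sph}(m)$ be the least $N\ge m$ such that the $N$-block MOP on the unit sphere is exact for all $n$ and all $f$ of degree at most $m$ that are concave on the unit ball. Define $N_{\rm all}(m)$ in the same way for all compact $K$ and all such $f$ concave on the convex hull of $K$. Both hypotheses are weaker than \textbf{(A)}. Our main results are
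\begin{equation}\label{main}
\frac{m^2}{8}<N_{\rm sph}(m)\le4m^2,\qquad
\frac{m^3}{100\ln^2m}<N_{\rm all}(m)\le\Big\lceil\frac{4m^3}{\ln^2m}\Big\rceil .
\end{equation}
The lower bound on $N_{\rm all}(m)$ is proved for all sufficiently large $m$, and the other three bounds for all $m\ge2$. Both numbers equal $m$ for $m\le4$, which contains \cite[Theorem~1]{CCWF}, and both exceed $m$ for $m\ge6$. On the sphere, the order $m^2$ cannot be lowered even under \textbf{(A)}. We know of no earlier theorem that derives exactness from concavity in any degree above four.

Section~2 fixes the notation and collects some polynomial inequalities. Section~3 introduces the $N$-block MOP and proves the upper bounds in \eqref{main}. Section~4 constructs the examples that give the lower bounds, and Section~5 lists what remains open.

\section{Preliminaries}

Vectors are written in boldface, $\be_i$ is the $i$-th coordinate vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $m\ge2$, and $\R_m[\bx]$ is the space of real polynomials of degree at most $m$. We put $N^{\underline k}=N(N-1)\cdots(N-k+1)$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The space of real symmetric tensors of order $k$ and dimension $n$ is $\mathbf S^{k,n}$. For $\A\in\mathbf S^{k,n}$, we write $\A\bh_1\cdots\bh_k$ for the associated multilinear form and set $\|\A\|_\sigma=\max_{\|\bv\|=1}|\A\bv^k|$. Banach's theorem \cite{Banach} states that
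\begin{equation}\label{banach}
|\A\bh_1\cdots\bh_k|\le\|\A\|_\sigma\|\bh_1\|\cdots\|\bh_k\|.
\end{equation}

We use two classical inequalities for a univariate polynomial $p$ of degree at most $d$; see \cite{BE}. Markov's inequality says that $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. Bernstein's growth inequality says that if $|p|\le M$ on $[-a,b]$, then $|p(z)|\le Me^{dV}$ for $z\in\mathbb C$, where $V\ge0$ is given by $\cosh V=(|z+a|+|z-b|)/(a+b)$.

\begin{lemma}\label{lem1}
Let $a,b>0$ and $p(t)=\sum_{j=0}^dp_jt^j$. If $|p|\le M$ on $[-a,b]$, then
\[
|p_j|\le M\Big(\frac{e\,d}{j\sqrt{ab}}\Big)^j,\qquad 1\le j\le d.
\]
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\cosh^2V\le\frac1{a+b}\Big(\frac{|z+a|^2}a+\frac{|z-b|^2}b\Big)=1+\frac{|z|^2}{ab}.
\]
Hence $V\le\sinh V\le|z|/\sqrt{ab}$. Now apply Cauchy's estimate on the circle $|z|=j\sqrt{ab}/d$.
\end{proof}

The following constant enters both the upper and the lower bounds:
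\[
\kappa_m=\begin{cases}m(m+2)/8,&m\text{ even},\\ (m-1)(m+3)/8,&m\text{ odd}.\end{cases}
\]
It satisfies $m^2/8\le\kappa_m\le m(m+2)/8$. Part (i) of the next lemma solves a classical type of extremal problem; compare \cite[Chapter~VII]{Szego}.

\begin{lemma}\label{lem2}
{\rm(i)} If $u$ is a polynomial of degree at most $m-2$ and $u\ge0$ on $[0,1]$, then
\[
u(0)\le2\kappa_m\int_0^1(1-t)u(t)\,dt .
\]
Equality holds for some such $u\ne0$. For even $m$, this $u$ can be taken to be the square of a polynomial of degree exactly $(m-2)/2$.

{\rm(ii)} Let $f\in\R_m[\bx]$ be concave on the convex hull of finitely many points $\by_i$, and let $\by=\sum_iw_i\by_i$ be a convex combination of them. Then
\begin{equation}\label{hess}
-\sum_iw_i(\by_i-\by)^\top\nabla^2f(\by)(\by_i-\by)\le2\kappa_m\Big(f(\by)-\sum_iw_if(\by_i)\Big).
\end{equation}
\end{lemma}
\begin{proof}
(i) Write $m=2r+1+\nu$ with $\nu\in\{1,2\}$. By Luk\'acs' theorem \cite[Theorem~1.21.1]{Szego}, $u=p^2+t(1-t)q^2$ if $\nu=1$ and $u=(1-t)p^2+tq^2$ if $\nu=2$, with real polynomials $p,q$ and $\deg p\le r$. Dropping the term with $q$ preserves $u(0)$ and does not increase the integral.

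The Jacobi polynomials $L_j(t)=P_j^{(\nu,0)}(2t-1)$ are orthogonal for the weight $(1-t)^\nu$ on $[0,1]$. They have squared norm $1/(2j+\nu+1)$ and satisfy $L_j(0)=(-1)^j$ \cite[Chapter~IV]{Szego}. Expanding $p$ in this basis and using the Cauchy--Schwarz inequality, we get
\[
p(0)^2\le\Big(\sum_{j=0}^r(2j+\nu+1)\Big)\int_0^1(1-t)^\nu p(t)^2\,dt .
\]
The sum equals $(r+1)(r+\nu+1)=2\kappa_m$. Equality holds for $p=\sum_{j=0}^r(-1)^j(2j+\nu+1)L_j$.

(ii) Put $\varphi_i(t)=f(\by+t(\by_i-\by))$. Part (i) with $u=-\varphi_i''$ gives
\[
-\varphi_i''(0)\le2\kappa_m\big(\varphi_i(0)+\varphi_i'(0)-\varphi_i(1)\big).
\]
Multiply by $w_i$ and sum, noting that $\sum_iw_i\varphi_i'(0)=0$.
\end{proof}

\section{The inhomogeneous optimization problem of arbitrary degree}

\subsection{Homogenization with $N$ blocks}

We homogenize as in \cite{CCWF}, but allow the order of the tensor to exceed the degree.

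\begin{definition}
Let $f\in\R_m[\bx]$ and $N\ge m$. Let $\T_{f,N}\in\mathbf S^{N,n+1}$ be the tensor of the form $x_0^Nf(\bx/x_0)$. With $\tilde\bx=(1,\bx^\top)^\top$, the $N$-block MOP of \eqref{P} is
\begin{equation}\label{MOP}
\min\ F_N(\bx_1,\dots,\bx_N):=\T_{f,N}\tilde\bx_1\cdots\tilde\bx_N\qquad\text{s.t.}\quad\bx_1,\dots,\bx_N\in K.
\end{equation}
It is called \emph{exact} if its optimal value is $f^*$.
\end{definition}

The function $F_N$ is known as the polar form, or blossom, of $f$ \cite{Ramshaw}. It is the only symmetric function that is affine in each block and satisfies $F_N(\bx,\dots,\bx)=f(\bx)$. In particular, the value of \eqref{MOP} is at most $f^*$.

Uniqueness has three consequences. First, taking the polar form is linear in $f$ and commutes with affine substitutions. Second, $F_{N+1}$ is the average of the $N+1$ values of $F_N$ obtained by omitting one block, so exactness persists when $N$ increases. Third, if $f(\bc+\bh)=\sum_{k=0}^m\A_k\bh^k$ with $\A_k\in\mathbf S^{k,n}$, then
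\begin{equation}\label{taylor}
F_N(\bc+\bh_1,\dots,\bc+\bh_N)=\sum_{k=0}^m\frac{S_k}{N^{\underline k}},\qquad
S_k=\sum_{i_1,\dots,i_k\ \text{distinct}}\A_k\bh_{i_1}\cdots\bh_{i_k}.
\end{equation}
A special case of \eqref{taylor} will be needed twice.
\begin{itemize}
\item[\textbf{(M)}] For a monomial $\bw^\beta$ of degree $k\le N$ on $\R^N$, the $N$-block polar form at $(\be_1,\dots,\be_N)$ equals $1/N^{\underline k}$ if all $\beta_i\le1$, and equals $0$ otherwise.
\end{itemize}

Up to degree four no additional block is needed. This is essentially known: the proof is that of \cite{NGH,NTGH,CCWF}, with attention to the points at which the Hessian is evaluated.

\begin{proposition}\label{prop1}
Let $m\le4$ and let $f\in\R_m[\bx]$ be concave on the convex hull of $K$. Then $F_m(\bx_1,\dots,\bx_m)\ge\frac1m\sum_if(\bx_i)$ on $K^m$. Hence \eqref{MOP} is exact for all $N\ge m$.
\end{proposition}
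\begin{proof}
In commuting variables we have $t_1^2+t_2^2-2t_1t_2=(t_1-t_2)^2$ and
\begin{align*}
2\Big(\sum_{i=1}^3t_i^3-3t_1t_2t_3\Big)&=(t_1+t_2+t_3)\sum_{i<j}(t_i-t_j)^2,\\
2\Big(\sum_{i=1}^4t_i^4-4t_1t_2t_3t_4\Big)&=\sum_{i\le2<j}(t_i+t_j)^2(t_i-t_j)^2\\
&\qquad+(t_1+t_2)^2(t_3-t_4)^2+(t_3+t_4)^2(t_1-t_2)^2 .
\end{align*}
Substitute $\tilde\bx_i$ for $t_i$ and apply $\T_{f,m}$. Each term on the right becomes a positive multiple of $(\bx_i-\bx_j)^\top\nabla^2f(\by)(\bx_i-\bx_j)$ for some $\by$ in the convex hull of $K$, and is therefore nonpositive.
\end{proof}

\subsection{The multilinear problem under spherical constraints}

In this subsection $K$ is the unit sphere. If $f$ is concave on the unit ball, then $f\ge f^*$ on the whole ball. We shall expand $F_N$ at the mean $\bc$ of the blocks. The argument works because $1-\|\bc\|^2$ has two meanings. It is the variance of the blocks, and it is the product of the lengths into which $\bc$ divides any chord.

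\begin{lemma}\label{lem3}
Let $f\in\R_m[\bx]$ be concave on the unit ball. Let $\varepsilon=1-\|\bc\|^2>0$, $J=f(\bc)-f^*$ and $f(\bc+\bh)=\sum_k\A_k\bh^k$. Then
\[
\|\A_{j+2}\|_\sigma\le\frac{\kappa_mJ}{\varepsilon}\Big(\frac{e(m-2)}{j\sqrt\varepsilon}\Big)^j,\qquad1\le j\le m-2 .
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\bv$. The equation $\|\bc+t\bv\|^2=1$ has roots $-a<0<b$ with $ab=\varepsilon$. On $[-a,b]$, the polynomial $\varphi(t)=f(\bc+t\bv)-f^*$ is concave and nonnegative, and $\varphi(0)=J$. Inequality \eqref{hess} for the two endpoints of the chord gives
\[
-(t+a)(b-t)\varphi''(t)\le2\kappa_m\varphi(t),\qquad-a\le t\le b .
\]
For $0\le t<b$, concavity and $\varphi(-a)\ge0$ give $\varphi(t)\le J(t+a)/a$. Therefore
\[
0\le-\varphi''(t)\le\frac{2\kappa_mJ}{a(b-t)},\qquad0\le t<b .
\]
Define a polynomial $\rho$ of degree at most $m-2$ by $\varphi(t)=\varphi(0)+\varphi'(0)t-t^2\rho(t)$. Since $(t-s)/(b-s)\le t/b$ for $0\le s\le t<b$, we obtain, for $0<t<b$,
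\[
0\le\rho(t)=-\frac1{t^2}\int_0^t(t-s)\varphi''(s)\,ds\le\frac{2\kappa_mJ}{ab}.
\]
Replacing $\bv$ by $-\bv$ gives the same bounds for $-a<t<0$. Thus $|\rho-\kappa_mJ/\varepsilon|\le\kappa_mJ/\varepsilon$ on $[-a,b]$. The coefficient of $t^j$ in $\rho$ is $-\A_{j+2}\bv^{j+2}$, so Lemma~\ref{lem1} completes the proof.
\end{proof}

We can now prove the equivalence in every degree.

\begin{theorem}\label{thm1}
Let $f\in\R_m[\bx]$ be concave on the unit ball and let $N\ge4m^2$. For all unit vectors $\bx_1,\dots,\bx_N$ with mean $\bc$,
\begin{equation}\label{gap}
F_N(\bx_1,\dots,\bx_N)-f^*\ge\tfrac16\big(f(\bc)-f^*\big)\ge0 .
\end{equation}
Consequently,
\[
\min_{\|\bx\|=1}f(\bx)=\min_{\|\bx_1\|=\dots=\|\bx_N\|=1}F_N(\bx_1,\dots,\bx_N).
\]
If $f$ is not constant, the optimal solutions of \eqref{MOP} are exactly the tuples $(\bx^*,\dots,\bx^*)$ with $\bx^*$ optimal for \eqref{P}.
\end{theorem}
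\begin{proof}
Put $\bh_i=\bx_i-\bc$, $\varepsilon=1-\|\bc\|^2$ and $J=f(\bc)-f^*\ge0$. Then
\[
\sum_i\bh_i=\mathbf 0,\qquad\sum_i\|\bh_i\|^2=N\varepsilon .
\]
If $\varepsilon=0$, all blocks equal $\bc$ and \eqref{gap} is clear. Let $\varepsilon>0$. In the expansion \eqref{taylor} we have $S_0=f(\bc)$ and $S_1=0$. Concavity gives $S_2=-\sum_i\A_2\bh_i^2\ge0$. It remains to bound the terms with $3\le k\le m$.

Consider the permutations of $\{1,\dots,k\}$ that leave a given tuple $(i_1,\dots,i_k)$ unchanged. Their signs add up to $1$ if the indices are distinct, and to $0$ otherwise. Hence
\[
S_k=\sum_\pi\operatorname{sgn}(\pi)\sum_{\substack{(i_1,\dots,i_k)\ \text{constant}\\ \text{on each cycle of }\pi}}\A_k\bh_{i_1}\cdots\bh_{i_k}.
\]
If $\pi$ has a fixed point, the inner sum vanishes because $\sum_i\bh_i=\mathbf 0$. Otherwise every cycle has length $\ell\ge2$, and $\sum_i\|\bh_i\|^\ell\le(N\varepsilon)^{\ell/2}$. By \eqref{banach}, the inner sum is then at most $\|\A_k\|_\sigma(N\varepsilon)^{k/2}$ in absolute value. For $k\ge3$, the number of permutations without fixed points is $k!\sum_{l=0}^k(-1)^l/l!\le\frac38k!$. With $j=k-2$, Lemma~\ref{lem3} now yields
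\begin{equation}\label{term}
\frac{|S_k|}{N^{\underline k}}\le\frac{3J}8\,k!\Big(\frac ej\Big)^jB_k,\qquad
B_k=\frac{\kappa_m}{N-1}\prod_{l=2}^{k-1}\frac{(m-2)\sqrt N}{N-l}.
\end{equation}
Note that $\varepsilon$ has cancelled.

Every factor of $B_k$ decreases with $N$, so we may bound it at $N=4m^2$. There, each of the $j$ factors in the product equals $2m(m-2)/(4m^2-l)\le\frac12$. The factor with $l=2$, multiplied by $\kappa_m/(N-1)$, is at most
\[
\frac{m^2(m^2-4)}{4(4m^2-1)(4m^2-2)}\le\frac1{64}.
\]
Thus $B_k\le2^{-j}/32$. Moreover, $j!\le e\sqrt j\,(j/e)^j$ gives $k!(e/j)^j\le e\sqrt j\,(j+1)(j+2)$. Since
\[
\sum_{j\ge1}(j+1)(j+2)2^{-j}=14,\qquad\sum_{j\ge1}j(j+1)(j+2)2^{-j}=48,
\]
it follows from \eqref{term} and the Cauchy--Schwarz inequality that
\[
\sum_{k=3}^m\frac{|S_k|}{N^{\underline k}}\le\frac{3eJ}{256}\sum_{j\ge1}\sqrt j\,(j+1)(j+2)2^{-j}\le\frac{3e\sqrt{14\cdot48}}{256}\,J\le\frac56J .
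\]
Hence $F_N\ge f(\bc)-\frac56J$, which is \eqref{gap}. Equality of the optimal values follows.

At an optimal solution of \eqref{MOP}, inequality \eqref{gap} forces $f(\bc)=f^*$. A nonconstant concave polynomial cannot attain its minimum over the ball at an interior point. So $\varepsilon=0$, and all blocks equal the minimizer $\bc$. The converse is immediate.
\end{proof}

An objective that is not concave can be treated by a shift, as in \cite{NGH,CHWZ,CCWF}.

\begin{corollary}\label{cor1}
Let $f\in\R_m[\bx]$ and $2\alpha\ge\max_{\|\bx\|\le1}\lambda_{\max}(\nabla^2f(\bx))$. Suppose that $N\ge4m^2$, or that $m\le4$ and $N\ge m$. Then
\[
\min_{\|\bx\|=1}f(\bx)=\min_{\|\bx_1\|=\dots=\|\bx_N\|=1}\Big\{F_N(\bx_1,\dots,\bx_N)+\frac{\alpha}{N(N-1)}\sum_{i<j}\|\bx_i-\bx_j\|^2\Big\}.
\]
\end{corollary}
\begin{proof}
The polynomial $f+\alpha(1-\|\bx\|^2)$ is concave on the ball and equals $f$ on the sphere. On unit vectors, its polar form is the expression in braces. Apply Theorem~\ref{thm1} or Proposition~\ref{prop1}.
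\end{proof}

\begin{remark}
For the model $f=\frac\theta2\sum_ix_i^4+\bx^\top B\bx$ of \cite{CCWF}, one may take $N=4$ and $\alpha=3\theta+\lambda_{\max}(B)$. The symmetry of the shift matters. For $f=x_1^4+x_2^4+\|\bx\|^2$ on $\R^2$, we have $f^*=3/2$ and $F_4(\be_1,\be_1,\be_2,\be_2)=1/3$. The unsymmetrized term $\alpha\langle\tilde\bx_1,\tilde\bx_2\rangle\langle\tilde\bx_3,\tilde\bx_4\rangle$ in \cite[Theorem~3]{CCWF} equals $4\alpha$ both at this tuple and on the diagonal. It therefore cannot close this gap for any $\alpha$.
\end{remark}

\subsection{The multilinear problem under general compact constraints}

For a general set, the chords no longer match the variance of the blocks. We average $f$ over random convex combinations of the blocks instead, and recover $F_N$ by continuing this average to a negative value of its parameter. Identity \eqref{WF} below is the familiar invariance of the Dirichlet law under the Wright--Fisher diffusion \cite[Chapter~10]{EK}; we verify it directly.

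\begin{theorem}\label{thm2}
Let $f\in\R_m[\bx]$ be concave on the convex hull of $K$, and let $N\ge4m^3/\ln^2m$. For $\bx_1,\dots,\bx_N\in K$ with mean $\bc$, put $J=f(\bc)-\frac1N\sum_if(\bx_i)\ge0$. Then
\begin{equation}\label{jensen}
F_N(\bx_1,\dots,\bx_N)\ge\frac1N\sum_{i=1}^Nf(\bx_i)+\frac J5 .
\end{equation}
Consequently, \eqref{MOP} is exact, and every block of an optimal solution of \eqref{MOP} is optimal for \eqref{P}.
\end{theorem}
\begin{proof}
Note first that $m/N\le(\ln m)^2/(4m^2)\le1/(4e^2)<1/25$. For $s>0$, let $\bw$ have the Dirichlet distribution with parameters $(s/N,\dots,s/N)$ on the standard simplex of $\R^N$. Its moments are
\begin{equation}\label{mom}
\E\,\bw^\beta=\frac{\prod_i(s/N)_{\beta_i}}{(s)_k},\qquad k=\beta_1+\dots+\beta_N .
\end{equation}
Put $\by=\sum_iw_i\bx_i$ and $R(s)=s\,\big(f(\bc)-\E f(\by)\big)$.

\smallskip
\emph{Step 1: $0\le R(s)\le2\kappa_mJ$ for all $s>0$.}
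Jensen's inequality gives $\E f(\by)\le f(\bc)$, so $R(s)\ge0$. The operator
\[
\mathcal L=\sum_{i,j}(w_i\delta_{ij}-w_iw_j)\partial_i\partial_j+s\sum_i\Big(\frac1N-w_i\Big)\partial_i
\]
maps $\bw^\beta$ to $\sum_i\beta_i(\beta_i-1+s/N)\bw^{\beta-\be_i}-k(k-1+s)\bw^\beta$. By \eqref{mom}, this has mean zero. Applying $\mathcal L$ to the polynomial $\bw\mapsto f(\sum_iw_i\bx_i)$, we obtain
\begin{equation}\label{WF}
s\,\E\big[\nabla f(\by)^\top(\bc-\by)\big]=-\E\sum_iw_i(\bx_i-\by)^\top\nabla^2f(\by)(\bx_i-\by).
\end{equation}
By concavity, the left side is at least $R(s)$. By \eqref{hess}, the right side is at most $2\kappa_m\big(\E f(\by)-\frac1N\sum_if(\bx_i)\big)\le2\kappa_mJ$.

\smallskip
\emph{Step 2: the value of $R$ at $-N$.}
For $k\ge1$, a factor $s$ cancels in \eqref{mom}. Hence
\[
R(s)=\frac{Q(s)}{(s+1)(s+2)\cdots(s+m-1)}
\]
for a polynomial $Q$, and $\deg Q\le m-1$ by Step~1. At $s=-N$, the right side of \eqref{mom} is $1/N^{\underline k}$ if all $\beta_i\le1$, and $0$ otherwise. These are the values in \textbf{(M)}. The polar form of $\bw\mapsto f(\sum_iw_i\bx_i)$ at $(\be_1,\dots,\be_N)$ is $F_N(\bx_1,\dots,\bx_N)$. Therefore
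\[
R(-N)=N\big(F_N(\bx_1,\dots,\bx_N)-f(\bc)\big).
\]

\smallskip
\emph{Step 3: continuation.}
The rational function $H(z)=Q(-z^2)/\prod_{j=1}^{m-1}(\sqrt j+z)^2$ has no pole in $\operatorname{Re}z\ge0$ or at infinity. For real $t$ we have $|H(\mathrm it)|=|R(t^2)|\le2\kappa_mJ$. By the maximum principle, $|H(\sqrt N)|\le2\kappa_mJ$. Together with Step~2, this gives
\begin{equation}\label{eta}
|F_N(\bx_1,\dots,\bx_N)-f(\bc)|\le\frac{2\kappa_mJ}N\prod_{j=1}^{m-1}\frac{\sqrt N+\sqrt j}{\sqrt N-\sqrt j}.
\end{equation}
We have $\ln\frac{1+t}{1-t}\le\frac{2t}{1-t^2}$ for $0\le t<1$, and $\sum_{j<m}\sqrt j\le\frac23m^{3/2}$. Since $m/N<1/25$, the logarithm of the product is at most
\[
\frac{25}{24}\cdot\frac{4m^{3/2}}{3\sqrt N}\le\frac{25}{36}\ln m\le0.7\ln m .
\]
Also $2\kappa_m/N\le(\ln m)^2/(8m)$. So the right side of \eqref{eta} is at most
\[
\frac{m^{-0.3}\ln^2m}8\,J\le\frac18\Big(\frac2{0.3e}\Big)^2J\le\frac45J .
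\]
This proves \eqref{jensen}. The remaining assertions follow because $f(\bx_i)\ge f^*$ for every $i$.
\end{proof}

By \eqref{jensen}, every feasible tuple satisfies $\min_if(\bx_i)\le F_N(\bx_1,\dots,\bx_N)$. Selecting the best block, as in \cite[Algorithm~1]{CCWF}, therefore never increases the objective value.

\section{Extremal examples}

We now prove the lower bounds in \eqref{main}.

\subsection{Examples on the sphere}

\begin{theorem}\label{thm3}
Let $K$ be the unit sphere of $\R^n$, where $n\ge1$ is arbitrary.
\begin{itemize}
\item[\rm(i)] If $m\le N<1+\kappa_m$, then \eqref{MOP} is not exact for some $f\in\R_m[\bx]$ that is concave on the unit ball. Hence $N_{\rm sph}(m)\ge1+\kappa_m$, and $N_{\rm sph}(m)>m$ for $m\ge6$.
\item[\rm(ii)] If $m$ is even and $m\le N\le m(m-2)/8$, then \eqref{MOP} is not exact for some $f$ of degree $m$ that satisfies {\rm\textbf{(A)}}.
\end{itemize}
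\end{theorem}
\begin{proof}
(i) Take the extremal $u$ of Lemma~\ref{lem2}(i), scaled so that $\int_0^1(1-t)u\,dt=\frac12$ and $u(0)=\kappa_m$. Define $\varphi$ by $\varphi''=-u$ and $\varphi(0)=\varphi(1)=0$. Then $\varphi'(0)=\frac12$. The polynomial $f(\bx)=\varphi((1-x_1)/2)$ is concave on the ball, and $f^*=0$. Expansion \eqref{taylor} at $\bc=\be_1$ gives
\[
F_N(-\be_1,-\be_1,\be_1,\dots,\be_1)=\frac{2\varphi'(0)}N+\frac{\varphi''(0)}{N(N-1)}=\frac1N\Big(1-\frac{\kappa_m}{N-1}\Big)<0 .
\]
Finally, $\kappa_m\ge(m-1)(m+3)/8>m-1$ when $m\ge6$.

(ii) The hypothesis forces $m\ge10$ and gives $N<1+\kappa_{m-2}$. So part (i), in degree $m-2$, provides an objective $-g(x_1)$ with a positive gap. By Lemma~\ref{lem2}(i), $g''$ is a square, and $g$ has degree exactly $m-2$ with leading coefficient $b>0$. Put
\[
p_0(t)=g(t)+\eta(t^2+t^m),\qquad p=p_0+C .
\]
Fix $\eta>0$ so small that $-p_0(x_1)$ still has a positive gap. The constant $C$ does not affect the gap.

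We have $p_0''\ge2\eta$ on $\R$. Since $p_0=\eta t^m+bt^{m-2}+\cdots$, the polynomial $W=mp_0p_0''-(m-1)(p_0')^2$ has leading term $2m\eta b\,t^{2m-4}$, so it is bounded below. For large $C$ it follows that
\[
mpp''-(m-1)(p')^2=W+mCp_0''>0\quad\text{on }\R .
\]
At $(1,t)$, the Hessian of the binary form $x_0^mp(x_1/x_0)$ has the diagonal entry $p''(t)>0$ and the determinant $(m-1)\big(mpp''-(m-1)(p')^2\big)>0$. As $m$ is even, homogeneity and continuity show that this form is convex on $\R^2$. Thus $f(\bx)=-p(x_1)$ satisfies \textbf{(A)}.
\end{proof}

\begin{example}
For $m=6$, the construction in (i) gives, up to scaling and an additive constant,
\[
f(\bx)=-5x_1^6+5x_1^4-3x_1^2,\qquad\frac{\partial^2f}{\partial x_1^2}=-6(5x_1^2-1)^2 .
\]
This polynomial is concave on all of $\R^n$, and $f^*=-3$. However, $F_6(-\be_1,-\be_1,\be_1,\be_1,\be_1,\be_1)=-77/15$.
\end{example}

\subsection{Examples on the simplex}

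The next construction is suggested by the quantum collision problem, where the same cubic scale appears \cite{BHT,AS}. It also uses a classical argument on the extrema of symmetric multiaffine functions \cite{Keilson}, which we repeat.

\begin{theorem}\label{thm4}
Let $m$ be sufficiently large, $N=\lfloor m^3/(100\ln^2m)\rfloor$ and $K=\{\be_1,\dots,\be_N\}\subset\R^N$. There is an $f\in\R_m[\bw]$, concave on the convex hull $\Delta$ of $K$, for which \eqref{MOP} is not exact. Hence $N_{\rm all}(m)>m^3/(100\ln^2m)$.
\end{theorem}
\begin{proof}
For large $m$ we have $N\ge m$. Put $q=\lfloor m/3\rfloor$ and $r=m-1-q$. With $T_r$ the Chebyshev polynomial of the first kind, define
\[
\psi(t)=T_r\Big(1+\frac{2q}N-2qt\Big)\prod_{i=1}^q(1-it).
\]
For integers $k$, we have $\psi(1/k)=0$ if $1\le k\le q$, and $|\psi(1/k)|\le1$ if $q<k\le N$. Since $\deg\psi=m-1$, we can write $\psi(t)=\sum_{j=1}^ma_j\prod_{i=1}^{j-1}(1-it)$. Set
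\[
P(\bw)=\sum_{j=1}^ma_j\,j!\sum_{i_1<\dots<i_j}w_{i_1}\cdots w_{i_j}.
\]
If $\bw$ has $k$ coordinates equal to $1/k$ and the others zero, then $P(\bw)=\psi(1/k)$. By \textbf{(M)}, the polar form of $P$ at $(\be_1,\dots,\be_N)$ equals $\sum_ja_j=\psi(0)$.

We claim that $|P|\le1$ on $\Delta$. Among the maximizers of $P$ on $\Delta$, choose one with the fewest nonzero coordinates. If two of its nonzero coordinates $w_i,w_j$ vary with fixed sum, then $P$ has the form $A+Bw_iw_j$. If $B\le0$, we could move one of them to zero without decreasing $P$, contrary to our choice. So $B>0$, and maximality forces $w_i=w_j$. The maximum is therefore $\psi(1/k)$ for some $k\le N$. The same argument applies to $-P$, which proves the claim.

Next, fix $\bw\in\Delta$ and let $D(\bv)=\bv^\top\nabla^2P(\bw)\bv$. Two applications of Markov's inequality on the segment from $\bw$ to $\by\in\Delta$ give $|D(\by-\bw)|\le4m^4$. For $\by,\bz\in\Delta$, it follows that
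\[
|D(\by-\bz)|=\Big|2D(\by-\bw)+2D(\bz-\bw)-4D\Big(\frac{\by+\bz}2-\bw\Big)\Big|\le32m^4 .
\]
Every $\bv$ with coordinate sum zero can be written as $\frac12\|\bv\|_1(\by-\bz)$ with $\by,\bz\in\Delta$. For such $\bv$ we get $|D(\bv)|\le8m^4\|\bv\|_1^2\le8m^4N\|\bv\|^2$. Hence
\[
f(\bw)=-P(\bw)-4m^4N\|\bw\|^2
\]
is concave on $\Delta$.

Since $\psi(1)=0$, we have $f^*=-4m^4N\ge-m^7$. By \textbf{(M)}, the polar form of $\|\bw\|^2$ vanishes at $(\be_1,\dots,\be_N)$. Therefore, as $m\to\infty$,
\[
F_N(\be_1,\dots,\be_N)=-\psi(0)=-\cosh\Big(2r\operatorname{arsinh}\sqrt{q/N}\Big)=-m^{\frac{40}{3\sqrt3}+o(1)} .
\]
Because $40/(3\sqrt3)>7.6$, this value is below $f^*$ for all large $m$. The MOP with fewer blocks is then not exact either.
\end{proof}

\section{Conclusions}

For a concave polynomial of any degree $m$, the multilinear relaxation becomes exact with a number of blocks that does not depend on the dimension or on the coefficients. This number has order $m^2$ on the sphere and order $m^3/\ln^2m$ for arbitrary compact sets. We have not determined the sharp constants in \eqref{main}, and in particular we do not know whether $N_{\rm sph}(m)=1+\lceil\kappa_m\rceil$ for $m\ge5$. We also leave open whether the order $m^3/\ln^2m$ can be reduced under the stronger assumption \textbf{(A)}.

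\end{document}
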